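\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb{C}}

\title{A Tight Flow-Degree Lower Bound for\\
Graph-Based Product Form in Finite Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comte and Grosof derive product-form stationary distributions from a hierarchy
of cuts in the transition graph. We determine how far this approach can be
taken for finite irreducible Markov chains whose rates are independent
variables. At every level of the hierarchy, the resulting formulas are built
from expressions that are linear in the stationary probability flows. We
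measure an arbitrary rational formula by its \emph{flow degree}: the largest
degree, in the flows, of an irreducible factor of an intermediate value. Our
main result is a lower bound on the flow degree of every formula for a given
stationary ratio, whatever its size or depth, and even if it uses subtraction.
The bound is an efficiently computable graph parameter, and it is attained for
every pair of states by using several cuts at once. It follows that the cut
hierarchy finds every ratio that has a formula of flow degree one. It solves
the whole chain if and only if there is a tree on the states in which each
directed cycle spans a subtree. The proof rests on the prime factorization of
the spanning-tree polynomial on the space of flows. We also prove, for finite
and countable chains, the conjecture of Comte and Grosof that broad and narrow
cuts are equivalent.
\end{abstract}

\section{Introduction}

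Some Markov chains have a simple stationary distribution because of the shape
of their transition graph alone. Comte and Grosof~\cite{CG} call this
\emph{graph-based product form}, and they obtain it from cuts. If the
transitions crossing a cut start from a single state on each side, then
balancing the probability flow across the cut gives the ratio of two stationary
probabilities. Once some ratios are known, further cuts become usable, and so
on. The result is a hierarchy of formulas with more and more alternations of
sums and products.

At the first level, they prove a converse: a ratio of the simplest form always
comes from a cut. At the higher levels, their conditions are only sufficient.
When the hierarchy gets stuck, it is therefore unclear whether the obstacle
lies in the chain or in the method. Other combinations of the balance
equations, or an algebraic identity unrelated to cuts, might still give a
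formula of the same kind.

To rule this out, we need to know what the formulas at all levels have in
common. Consider the following sum, which arises at the second level
in~\cite[Figure~2]{CG}. Writing $\varphi_{a,b}=\pi_a q_{a,b}$ for the
stationary flow along an edge, we have
\begin{equation}\label{eq:toy}
q_{1,5}+\frac{q_{1,0}\,q_{4,5}}{q_{4,1}+q_{4,5}}
=\frac{\varphi_{1,5}+\varphi_{4,5}}{\pi_1}.
\end{equation}
As functions of the rates, such sums become more complicated from one level to
the next. As functions of the flows, they are always linear. We say that these
formulas have \emph{flow degree} one, and we define the flow degree of any
formula built with the four arithmetic operations.

Our main result, Theorem~\ref{thm:main}, gives the smallest possible flow
degree of a formula for $\pi_i/\pi_j$ in any finite chain. We discard the
states on which the ratio does not depend, and then repeatedly split the graph
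at a state whose removal destroys strong connectivity. Suppose the largest
remaining piece has $k+1$ states.
\begin{itemize}
\item \emph{Lower bound.} Every formula for $\pi_i/\pi_j$ has flow degree at
least $k$. More precisely, each piece contributes an irreducible polynomial in
the flows, and every formula contains each of these polynomials.
\item \emph{Matching construction.} Flow degree $k$ is attained without
subtraction by solving at most $k$ cut equations at a time. For $k=1$, this is
the method of~\cite{CG}.
\end{itemize}
Thus, among formulas of flow degree one, the cut hierarchy cannot be extended
to a single further pair of states. The bound concerns flow degree, and we make
no claim about the size or depth of formulas.

\subsection{Contributions}

Section~\ref{sec:model} defines flow degree, cut schemes, and the width of a
transition graph. Section~\ref{sec:main} proves the lower bound and its
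tightness (Theorem~\ref{thm:main}), together with the factorization on which
they rest (Theorem~\ref{thm:factor}). Section~\ref{sec:reach} deduces necessary
and sufficient conditions for the cut hierarchy to relate two states of a
finite chain, or all of them (Theorem~\ref{thm:reach}).
Section~\ref{sec:examples} gives queueing examples. In particular, Erlang
service has width one for any number of phases, whereas Coxian service with $p$
phases has width $p$ for every finite capacity of at least three.
Appendix~\ref{app:narrow} proves the conjecture of~\cite[Section~4.3]{CG} on
broad and narrow cuts, at every level.

\subsection{Prior work}

\paragraph*{Graph-based product form.}
Cut equations, and their use for chains whose transition graph is a tree, are
classical~\cite[Lemmas~1.4 and~1.5]{Kelly}. Joint-ancestor freeness and the
hierarchy of cuts are due to Comte and Grosof~\cite{CG}, whose paper is the
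closest earlier work. Our tight sets extend joint-ancestor freeness from two
states to any number of states. The associated partition already appears in
their study of cliques in the cut graph.

\paragraph*{Tree polynomials.}
Stationary probabilities are proportional to polynomials that enumerate rooted
spanning trees~\cite{Tutte,AT}. Mihal\'ak, Uzna\'nski, and Yordanov~\cite{MUY}
found the prime factors of these polynomials in the \emph{rates}, and Yordanov
and Stelling~\cite{YS} used them to simplify steady-state expressions. The
irreducibility statement in Lemma~\ref{lem:rates}(ii) follows from~\cite{MUY},
and we include a short proof. That factorization does not show which chains
cuts can solve: the numerator on the left of~\eqref{eq:toy} is already an
irreducible quadratic. We instead factor the restriction to \emph{flows}, which
is the determinant appearing in the enumeration of Euler tours~\cite{BEST}. We
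know of no earlier determination of its prime factors.

\paragraph*{Decompositions of directed graphs.}
The decomposition we use is known. It is the directed form of Lov\'asz's tight
cut decomposition~\cite{Lovasz}, and is studied by Bowler et
al.~\cite{Bowler}. Wiederrecht~\cite{W} characterized the graphs of directed
treewidth one by excluded butterfly minors, and by the tree condition that
appears in Theorem~\ref{thm:reach}. Our contribution is to connect these
structures to formulas for stationary probabilities.

\paragraph*{Aggregation methods.}
Solving a chain through smaller censored or aggregated chains is a standard
technique~\cite{FC,Meyer}. Our matching construction is of this kind, and the
lower bound shows that it is optimal in flow degree.

\section{Model and definitions}\label{sec:model}

\subsection{Markov chains, trees, and flows}

As in~\cite{CG}, a \emph{formal Markov chain} is a strongly connected directed
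graph $G=(V,E)$ with an independent variable $q_{a,b}$, the transition rate, on
each edge $(a,b)$. We call $a$ the \emph{tail} of this edge. We omit loops,
which do not affect the balance equations. Unless stated otherwise, $G$ is
finite and has $n\ge2$ states. Its stationary distribution is denoted by $\pi$.

A \emph{circulation} is a vector $\varphi\in\C^E$ such that
$\sum_b\varphi_{a,b}=\sum_b\varphi_{b,a}$ for each $a\in V$. Circulations form
a vector space $Z(G)$. The balance equations say that the vector of stationary
flows $(\pi_aq_{a,b})$ is a circulation.

Let $L(q)$ be the matrix with off-diagonal entries $-q_{a,b}$ and zero row
sums. Let $T_a(q)$, or $T_a^G(q)$, be its minor obtained by deleting row and
column $a$. By the matrix-tree and Markov chain tree theorems~\cite{Tutte,AT},
$T_a$ is the sum, over the spanning trees directed towards $a$, of the product
of their rates, and $\pi_i/\pi_j=T_i/T_j$. We will use two consequences:
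\begin{itemize}
\item[(T1)] For every $q\in\C^E$, the vector
$\psi(q)=(T_a(q)\,q_{a,b})_{(a,b)\in E}$ is a circulation.
\item[(T2)] The polynomial $T_a$ is nonzero and does not involve the rates out
of $a$. For each $b\ne a$, it is homogeneous of degree one in the rates out
of $b$.
\end{itemize}
If $\varphi$ is a circulation, then the rows and the columns of $L(\varphi)$
sum to zero, so all its cofactors are equal. The \emph{flow determinant}
\[
\tau_G(\varphi)=T_a(\varphi),\qquad \varphi\in Z(G),
\]
is therefore independent of $a$. It is a homogeneous polynomial of degree $n-1$
on $Z(G)$, and it is nonzero because positive circulations exist.

\subsection{Formulas and flow degree}

A \emph{formula} is a finite sequence of nonzero rational functions of $q$,
called its \emph{values}. Each value is a rate, a complex constant, or the sum,
difference, product, or quotient of two earlier values. The formula computes
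its last value. Values may be reused, so a formula is an arbitrary arithmetic
circuit from which the identically zero values have been removed.

To express a value in terms of flows, introduce a variable $x_a$ standing for
$\pi_a$. Let $R$ be the ring of polynomials in $\varphi\in Z(G)$ whose
coefficients are Laurent polynomials in $(x_a)_{a\in V}$. This ring has unique
factorization, and its units are the nonzero multiples of Laurent monomials
in $x$. For $f\in\C[q]$, let $f^\flat\in R$ be obtained by substituting
\[
q_{a,b}=\varphi_{a,b}/x_a .
\]
Every positive rate vector is of this form, so $f^\flat=0$ only if $f=0$. Hence
the substitution extends to rational functions. By (T2),
\begin{equation}\label{eq:flat}
T_a^\flat=\tau_G(\varphi)\Big/\prod_{b\ne a}x_b,
\qquad\text{so that}\qquad (\pi_i/\pi_j)^\flat=x_i/x_j .
\end{equation}

\begin{definition}[Flow degree]
An irreducible element of $R$ \emph{occurs} in a formula if it has nonzero
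exponent in the factorization of $g^\flat$, for some value $g$ of the formula.
The \emph{flow degree} of the formula is the largest degree in $\varphi$ of an
irreducible element that occurs in it.
\end{definition}

A formula of flow degree one may thus contain any linear combination of rates
or of flows, and any product or quotient of such combinations.
By~\eqref{eq:flat}, a stationary ratio itself becomes a unit of $R$. Our lower
bound is therefore a statement about the intermediate values needed to reach it.

\subsection{Cut schemes}\label{sec:schemes}

We think of the states as partitioned into \emph{classes}, within each of which
all stationary ratios are known.

\begin{definition}[Cut scheme]
A \emph{step of order $k\ge1$} consists of distinct classes $K_0,\dots,K_k$ and
a partition of $V$ into nonempty sets $W_0,\dots,W_k$, such that every edge
leaving $W_t$ has its tail in $K_t$, for each $t$. The step merges
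$K_0,\dots,K_k$ into one class. A \emph{cut scheme} is a sequence of steps
starting from singleton classes, and its \emph{order} is the largest order of a
step. It \emph{joins} two states if they end in the same class.
\end{definition}

A step of order one is a \emph{broad cut} between two classes, in the sense
of~\cite{CG}. Their \emph{cut hierarchy} performs all such steps in parallel.
The classes at level $0$ are the singletons, and those at level $\ell+1$ are
obtained by merging, transitively, all pairs of level-$\ell$ classes that have
a broad cut between them. The classes at level $1$ are the connected components
of their cut graph.

A broad cut between two classes remains one when the classes grow, as long as
they stay distinct. Hence, in a finite chain, two states share a class at some
level if and only if a scheme of order one joins them.

\subsection{Tight sets, splits, and width}\label{sec:width}

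\paragraph*{Contractions.}
Let $\rho:V\to V'$ be a surjection whose fibers induce weakly connected
subgraphs. The \emph{contraction} $G'=(V',E')$ has an edge $(\rho(a),\rho(b))$
whenever $(a,b)\in E$ and $\rho(a)\ne\rho(b)$. For $q\in\C^E$, define
$q'\in\C^{E'}$ by adding the entries on edges that have the same image.

This linear map is surjective, and it maps $Z(G)$ onto $Z(G')$. To lift a
circulation, put each of its entries on one preimage edge. The resulting
imbalances sum to zero on each fiber, so they can be corrected along a spanning
tree of the fiber. Composing polynomials with a surjective linear map amounts,
in suitable coordinates, to adding unused variables. It therefore preserves
degree, irreducibility, and coprimality.

\paragraph*{Tight sets.}
For a nonempty set $K\subseteq V$, consider the graph on $V$ formed by the
edges whose tails are outside $K$. Every state has a path to $K$, so each weak
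component of this graph contains a state of $K$.

\begin{definition}[Tight set and trace]
The set $K$ is \emph{tight} if each of these components contains exactly one
state of $K$. In that case, $\rho_K(a)$ denotes the state of $K$ in the
component of $a$, and the \emph{trace} $G_K$ is the contraction of $G$ by
$\rho_K$.
\end{definition}

Equivalently, all paths from a given state to $K$ first enter $K$ at the same
state. In particular, $\{i,j\}$ is tight exactly when $i$ and $j$ are
joint-ancestor free. An edge between two fibers of $\rho_K$ has its tail
in $K$. Summing the balance equations over each fiber thus shows that
$(\pi_a)_{a\in K}$ is a stationary measure of $G_K$ with rates $q'$, so that
\begin{equation}\label{eq:trace}
\pi_i/\pi_j=T_i^{G_K}(q')\big/T_j^{G_K}(q'),\qquad i,j\in K .
\end{equation}
A set $K'\subseteq K$ that is tight in $G_K$ is also tight in $G$. Indeed, the
composed map $V\to K\to K'$ fixes $K'$ and is constant along edges with tails
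outside $K'$.

There is a smallest tight set containing two given states $i$ and $j$, which we
call their \emph{hull}. To find it, start with $K=\{i,j\}$. If $K$ is not
tight, take two paths with a common start that first enter $K$ at different
states, and end them there. Let $v$ be the last state of the first path that
lies on the second. Then $v\notin K$ has two paths to $K$ that share only $v$,
so every tight superset of $K$ contains $v$. Add $v$ to $K$ and repeat.

\paragraph*{Splits.}
A \emph{split} $(A,v,B)$ is a partition $V=A\cup\{v\}\cup B$, with $A$ and $B$
nonempty, such that no edge goes from $B$ to $A$. A graph has no split exactly
when deleting any one state leaves it strongly connected.

Given a split, each state of $B$ has a path to $v$ inside $B\cup\{v\}$, and $v$
has a path to each state of $A$ inside $A\cup\{v\}$. We can therefore form two
contractions, called the \emph{parts} of the split. The part $G'$ contracts
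$B\cup\{v\}$ to $v$, and the part $G''$ contracts $A\cup\{v\}$ to $v$. The set
$A\cup\{v\}$ is tight, and $G'$ is its trace.

Conversely, let $K$ be tight with $2\le|K|<n$. Some fiber $\rho_K^{-1}(v)$ is
not a singleton, and $B=\rho_K^{-1}(v)\setminus\{v\}$ defines a split. Hence,
\emph{in a graph without splits, the only tight sets are $V$ and the
singletons}.

\begin{definition}[Pieces and width]
Starting from $G$, repeatedly replace a graph by the two parts of one of its
splits, until no split remains. The graphs obtained are the \emph{pieces}
of $G$. The \emph{width} $\kappa(G)$ is the largest number of states in a
piece, minus one. For distinct states $i$ and $j$ with hull $K$, we set
$\kappa(i,j)=\kappa(G_K)$.
\end{definition}

The sizes of the pieces do not depend on the splits chosen. This is
known~\cite{Lovasz,Bowler}, and it also follows from Theorem~\ref{thm:factor}.
Hulls, pieces, and widths can all be computed with polynomially many graph
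traversals.

\section{Flow degree, cut schemes, and width}\label{sec:main}

We state the main results in Section~\ref{sec:statement} and illustrate them in
Section~\ref{sec:illustrative}. The remaining subsections contain the proofs.

\subsection{Main theorem}\label{sec:statement}

\begin{theorem}\label{thm:main}
Let $i$ and $j$ be distinct states of a finite formal Markov chain $G$, and let
$k\ge1$. The following are equivalent:
\begin{itemize}
\item[(i)] Some formula of flow degree at most $k$ computes $\pi_i/\pi_j$.
\item[(ii)] Some cut scheme of order at most $k$ joins $i$ and $j$.
\item[(iii)] $\kappa(i,j)\le k$.
\end{itemize}
When they hold, the formula can be chosen without subtraction. Moreover,
$\max_{i\ne j}\kappa(i,j)=\kappa(G)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:formula} gives (ii)$\Rightarrow$(i), with a subtraction-free
formula. Lemma~\ref{lem:scheme} gives (iii)$\Rightarrow$(ii). The lower bound
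(i)$\Rightarrow$(iii) is Proposition~\ref{prop:lower}(i).
Lemma~\ref{lem:scheme} with $K=V$ gives a scheme of order $\kappa(G)$ that
joins all states, so $\kappa(i,j)\le\kappa(G)$ for every pair. Some pair
attains equality by Proposition~\ref{prop:lower}(ii).
\end{proof}

The lower bound comes from the following factorization, proved in
Section~\ref{sec:factor}. For a piece $H$, let $\varphi^H\in Z(H)$ be the image
of $\varphi\in Z(G)$ under the contractions leading to $H$.

\begin{theorem}\label{thm:factor}
For every decomposition of a finite formal Markov chain $G$ into pieces,
\[
\tau_G(\varphi)=\prod_{\text{pieces }H}\tau_H(\varphi^H),
\qquad\varphi\in Z(G).
\]
The factor associated with $H$ is irreducible over $\C$ and has degree
$|V(H)|-1$.
\end{theorem}

The factor of a two-state piece is the total flow crossing a cut of $G$ in one
direction.

\subsection{Illustrative examples}\label{sec:illustrative}

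\begin{example}[One transition can raise the width from $1$ to $n-1$]
The two-way cycle on $n\ge3$ states has no split, so $\kappa(i,j)=n-1$ for all
$i\ne j$. Its circulations carry $y_m$ from $m+1$ to $m$ and $y_m+t$ from $m$
to $m+1$, with indices modulo $n$. The sum over spanning trees telescopes to
\[
\tau_G=\frac1t\Big(\prod_{m=1}^n(y_m+t)-\prod_{m=1}^n y_m\Big).
\]
Comte and Grosof observe that this chain has no first-level cut. By
Theorem~\ref{thm:main}, even schemes of order $n-2$ find no ratio. Now delete
one transition, which amounts to setting $y_n=0$. The flow determinant becomes
$\prod_{m<n}(y_m+t)$. The width drops to one, and the cut hierarchy solves the
whole chain.
\end{example}

\begin{example}[The shape of a formula does not imply a cut]
In the two-way cycle on three states,
$T_1=q_{2,1}(q_{3,1}+q_{3,2})+q_{2,3}q_{3,1}$, and similarly for $T_2$ and
$T_3$. These are sums of products of sums, like the second-level formulas
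of~\cite{CG}. Yet the width is two, so the hierarchy never merges any states. A
converse at higher levels thus needs more than the number of alternations of
sums and products.
\end{example}

\begin{example}[Symmetric transition graphs]
Suppose that the reverse of each edge is also an edge. Splits then occur
exactly at the cut vertices of the underlying undirected graph, and the pieces
are its blocks. Among finite symmetric graphs, the hierarchy therefore solves
the trees and nothing else.
\end{example}

\subsection{A cut scheme yields a formula}

\begin{lemma}\label{lem:formula}
If a scheme of order at most $k$ joins $i$ and $j$, then $\pi_i/\pi_j$ has a
subtraction-free formula of flow degree at most $k$.
\end{lemma}

\begin{proof}
We compute all ratios within each class, one step at a time. Consider a step of
order $m\le k$, and choose a state $r_t\in K_t$ for each $t\in\{0,\dots,m\}$.
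Whenever $t\ne u$ and some edge goes from $W_t$ to $W_u$, compute
\[
Q_{t,u}=\sum_{(a,b)\in E\cap(W_t\times W_u)}\frac{\pi_a}{\pi_{r_t}}\,q_{a,b}.
\]
Each tail $a$ lies in $K_t$, so the ratios in this sum are already available.
Summing the balance equations over $W_t$ gives
$\pi_{r_t}\sum_uQ_{t,u}=\sum_u\pi_{r_u}Q_{u,t}$. The chain on $\{0,\dots,m\}$
with rates $Q$ is strongly connected, so
$\pi_{r_t}/\pi_{r_u}=T_t(Q)/T_u(Q)$. We compute each $T_t(Q)$ as a sum over
trees. All ratios in the merged class then follow by products and quotients.

In terms of flows, $Q_{t,u}$ and its partial sums are linear forms in $\varphi$
divided by $x_{r_t}$. Each term of $T_t(Q)$ is a product of $m$ linear forms
divided by $\prod_{u\ne t}x_{r_u}$, and this denominator is the same for all
trees. The final ratios are units by~\eqref{eq:flat}. Thus every value is a
unit of $R$ times a polynomial of degree at most $m$ in $\varphi$.
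\end{proof}

\subsection{A decomposition yields a cut scheme}

\begin{lemma}\label{lem:scheme}
If $K$ is tight and $|K|\ge2$, then some scheme of order $\kappa(G_K)$ merges
$K$ into one class and leaves all other states as singletons.
\end{lemma}

\begin{proof}
Any scheme for a trace $G_K$ is also a scheme for $G$, once each set $W_t$ is
replaced by $\rho_K^{-1}(W_t)$. This is because an edge between two fibers has
its tail in $K$. It therefore suffices to treat $K=V$, which we do by induction
on the decomposition.

If $G$ has no split, use one step of order $n-1$ in which the sets $W_t=K_t$
are the singletons. Otherwise, let $(A,v,B)$ be the first split, with parts
$G'$ and $G''$. Since $G'$ is the trace of $A\cup\{v\}$, its scheme merges
$A\cup\{v\}$ into one class of $G$. The classes are now exactly the fibers of
the contraction from $G$ to $G''$. Follow the scheme for $G''$, replacing each
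$W_t$ and each $K_t$ by its preimage. An edge leaving the preimage of $W_t$
maps to an edge leaving $W_t$, so its tail lies in the preimage of $K_t$. These
steps are thus valid, and they merge $V$ into one class. In total, we use one
step of order $|V(H)|-1$ for each piece $H$.
\end{proof}

\subsection{The pieces give the prime factors of the flow determinant}
\label{sec:factor}

We first locate the factors of the polynomials $T_a$ in the rates.

\begin{lemma}\label{lem:rates}
Let $F\in\C[q]$ be an irreducible factor of some $T_a$, and let
$K=\{a\in V:F\text{ divides }T_a\}$. Then $K$ is tight, $K\ne V$, and $K$
determines $F$ up to a constant. Consequently:
\begin{itemize}
\item[(i)] If the hull of $i$ and $j$ is $V$, then $T_i$ and $T_j$ are coprime.
\item[(ii)] If $G$ has no split, then the polynomials $T_a$ are irreducible and
pairwise coprime.
\end{itemize}
\end{lemma}

\begin{proof}
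The polynomial $F$ involves a rate out of some state $a_0$, and $a_0\notin K$
by (T2). Let $S=V\setminus K$, let $E_S$ be the set of edges with tails in $S$,
and let $c\le|K|$ be the number of weak components of $(V,E_S)$. The
circulations of $(V,E_S)$ form a space of dimension $|E_S|-n+c$.

Let $Y\subseteq\C^E$ consist of the vectors $q$ such that
$q_{a,b}=\chi_{a,b}/z_a$ on $E_S$, for some circulation $\chi$ of $(V,E_S)$ and
some $z\in(\C\setminus\{0\})^S$ with $z_{a_0}=1$. The other coordinates of $q$
are arbitrary. Then $Y$ is the image of an irreducible variety of dimension
\[
(|E_S|-n+c)+(|S|-1)+(|E|-|E_S|)=|E|-1-(|K|-c).
\]
Its Zariski closure $\overline Y$ is irreducible and has at most this
dimension.

Let $q$ be a zero of $F$ at which $T_a(q)\ne0$ for all $a\in S$. Since
$T_a(q)=0$ for $a\in K$, the circulation $\psi(q)$ of (T1) is supported on
$E_S$. Taking $z_a=T_a(q)/T_{a_0}(q)$ shows that $q\in Y$. Such points are
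dense in the hypersurface $\{F=0\}$, which has dimension $|E|-1$. Hence
$c=|K|$, so that $K$ is tight, and $\overline Y=\{F=0\}$. As $\overline Y$
depends only on $K$, this set determines $F$ up to a constant.

Statement (i) follows at once. If $G$ has no split, every irreducible factor of
$T_a$ has $K=\{a\}$. So $T_a$ has only one irreducible factor, which divides no
other $T_b$. This factor is not repeated, because $T_a$ has degree at most one
in each variable. This proves (ii).
\end{proof}

An irreducible polynomial may well factor when it is restricted to a subspace,
as~\eqref{eq:toy} shows. The next lemma says that this does not happen in the
absence of splits.

\begin{lemma}\label{lem:irreducible}
If $G$ has no split, then $\tau_G$ is irreducible over $\C$.
\end{lemma}

\begin{proof}
We evaluate $\tau_G$ at the circulation $\psi(q)$ of (T1). For any state $r$,
property (T2) gives
\[
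\tau_G(\psi(q))=T_r(\psi(q))=T_r(q)\prod_{a\ne r}T_a(q)=\prod_{a\in V}T_a(q).
\]
Let $P$ be a factor of $\tau_G$. It is homogeneous, say of degree $d$. The
polynomial $P(\psi(q))$ divides the product above. By
Lemma~\ref{lem:rates}(ii), there are a set $X\subseteq V$ and a constant
$\gamma\ne0$ such that
\[
P(\psi(q))=\gamma\prod_{a\in X}T_a(q).
\]
Fix a state $b$, and compare degrees in the rates out of $b$. By (T2), every
coordinate of $\psi(q)$ is homogeneous of degree one in these rates, so the
left-hand side has degree $d$. The right-hand side has degree $|X|-1$ if
$b\in X$, and $|X|$ otherwise. Since this holds for every $b$, either
$X=\emptyset$ and $d=0$, or $X=V$ and $d=n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Let $(A,v,B)$ be a split with parts $G'$ and $G''$. After row and column $v$
are deleted, $L(q)$ is block triangular, with diagonal blocks indexed by $A$
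and $B$. The first block is unchanged by the contraction to $G'$, and the
second by the contraction to $G''$. Hence
$T_v^G(q)=T_v^{G'}(q')\,T_v^{G''}(q'')$. Restricting to circulations and
iterating gives the product formula. Each $\tau_H$ is irreducible by
Lemma~\ref{lem:irreducible}, and it stays irreducible after composition with
the surjective linear map $\varphi\mapsto\varphi^H$.
\end{proof}

\subsection{Every formula contains every prime factor}

The factors of the flow determinant cancel in the ratio~\eqref{eq:flat}. We now
show that a formula must nevertheless produce them along the way.

\begin{lemma}\label{lem:occurs}
Suppose a formula computes $N/D$, where $N,D\in\C[q]$ are coprime. Then every
irreducible factor of $N^\flat$ in $R$ occurs in the formula.
\end{lemma}

\begin{proof}
Let $P\in R$ be an irreducible element that does not occur, and consider the
prime ideal $\mathfrak p=\{f\in\C[q]:P\text{ divides }f^\flat\}$. We claim that
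every value can be written as $u/w$ with $u,w\in\C[q]\setminus\mathfrak p$.

This holds for nonzero constants. It holds for the rates used by the formula,
because $P$ does not occur. It is preserved by products and quotients, because
$\mathfrak p$ is prime. Finally, consider a value
\[
g=\frac{u_1}{w_1}\pm\frac{u_2}{w_2}=\frac{u_1w_2\pm u_2w_1}{w_1w_2}.
\]
The denominator is outside $\mathfrak p$, and $P$ has exponent zero in
$g^\flat$. So the numerator is outside $\mathfrak p$ too, which proves the
claim.

In particular, $N/D=u/w$ with $u\notin\mathfrak p$. By coprimality, $N$
divides $u$. Hence $N\notin\mathfrak p$, that is, $P$ does not divide
$N^\flat$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $G$ be a finite formal Markov chain.
\begin{itemize}
\item[(i)] Let $i\ne j$ have hull $K$. For each piece $H$ of $G_K$, the
polynomial $\tau_H(\varphi^H)$ occurs in every formula for $\pi_i/\pi_j$. In
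particular, every such formula has flow degree at least $\kappa(i,j)$.
\item[(ii)] Some pair of states satisfies $\kappa(i,j)\ge\kappa(G)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Tight sets of $G_K$ are tight in $G$, so the hull of $i$ and $j$ in $G_K$
is all of $K$. By Lemma~\ref{lem:rates}(i), the fraction~\eqref{eq:trace} is in
lowest terms. Let $N=T_i^{G_K}(q')$ be its numerator. Each $q'_{a,b}$ is a sum
of rates out of the state $a$, so $(q'_{a,b})^\flat=\varphi'_{a,b}/x_a$. By
(T2) and Theorem~\ref{thm:factor},
\begin{equation}\label{eq:numerator}
N^\flat\prod_{a\in K\setminus\{i\}}x_a=\tau_{G_K}(\varphi')
=\prod_{\text{pieces $H$ of $G_K$}}\tau_H(\varphi^H).
\end{equation}
The map $Z(G)\to Z(G_K)$ is surjective, so the factors on the right are
irreducible in $R$. Lemma~\ref{lem:occurs} now applies.

(ii) By Theorem~\ref{thm:factor}, $\tau_G$ has an irreducible factor $P$ of
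degree $\kappa(G)$. Fix any state $i$. By~\eqref{eq:flat}, $P$ divides
$T_i^\flat$, so it divides $F^\flat$ for some irreducible factor $F$ of $T_i$.
By Lemma~\ref{lem:rates}, there is a state $j$ such that $F$ does not divide
$T_j$. Then $F$ divides the reduced numerator $N$ of $T_i/T_j$, and $P$ divides
$N^\flat$. By~\eqref{eq:numerator}, the degree of $P$ is at most $\kappa(i,j)$.
\end{proof}

\section{The reach of higher-level cuts}\label{sec:reach}

We now specialize to order one, where the condition on the graph has a simple
form.

\begin{definition}[Cycle tree]
A \emph{cycle tree} of $G$ is an undirected tree with vertex set $V$ in which
the states of each directed cycle of $G$ induce a connected subgraph. The edges
of the tree need not be transitions of $G$.
\end{definition}

\begin{theorem}\label{thm:reach}
Let $i$ and $j$ be distinct states of a finite formal Markov chain $G$, with
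hull $K$. The following are equivalent:
\begin{itemize}
\item[(i)] The states $i$ and $j$ share a class at some level of the cut
hierarchy.
\item[(ii)] The ratio $\pi_i/\pi_j$ has a formula of flow degree one.
\item[(iii)] The flow determinant of $G_K$ is a product of linear forms.
\item[(iv)] The graph $G_K$ has a cycle tree.
\end{itemize}
Moreover, the hierarchy merges all states into one class if and only if
$\tau_G$ is a product of linear forms, if and only if $G$ has a cycle tree.
\end{theorem}

\begin{proof}
Each of the four statements is equivalent to $\kappa(G_K)=1$. For (i) and (ii)
this is Theorem~\ref{thm:main}, for (iii) it is Theorem~\ref{thm:factor}, and
for (iv) it is Lemma~\ref{lem:tree} below. The last assertion follows in the
same way from $\max_{i\ne j}\kappa(i,j)=\kappa(G)$.
\end{proof}

Wiederrecht~\cite{W} proved that a finite strongly connected graph on at least
two vertices has a cycle tree if and only if it has directed treewidth one.
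These are therefore exactly the finite chains solved by the hierarchy. The
class is preserved by reversing all transitions, although the definition of a
broad cut refers only to tails. The next lemma is close to the structural
results of~\cite{W}, and we prove it for completeness.

\begin{lemma}\label{lem:tree}
A finite formal Markov chain has width one if and only if it has a cycle tree.
\end{lemma}

\begin{proof}
First suppose that $G$ has no split. If $n=2$, it has a cycle tree. If $n\ge3$,
any tree $\mathcal T$ on $V$ has a vertex $v$ that is not a leaf. As $G-v$ is
strongly connected, one of its edges joins two components of $\mathcal T-v$,
and this edge lies on a directed cycle avoiding $v$. So $\mathcal T$ is not a
cycle tree.

It remains to show that, for a split $(A,v,B)$, the graph $G$ has a cycle tree
if and only if both parts do. A cycle of $G$ avoiding $v$ lies within $A$ or
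within $B$. A cycle through $v$ follows a path in $A$ and then a path in $B$,
one of which may be empty. Each cycle of $G'$ through $v$ can be completed to a
cycle of $G$ by a path in $B$. Hence the state sets of the cycles of $G'$ are
exactly those of the cycles within $A$, together with the sets
$C\cap(A\cup\{v\})$, where $C$ is a cycle of $G$ through $v$ that meets $A$.
The same description holds for $G''$ with $A$ and $B$ exchanged.

Given cycle trees of both parts, glue them at $v$. By the description above,
the result is a cycle tree of $G$. Conversely, root a cycle tree of $G$ at $v$,
and attach each state of $A$ to its nearest proper ancestor in $A\cup\{v\}$.
This gives a tree on $A\cup\{v\}$. A subtree contained in $A$ keeps all its
edges. A subtree containing $v$ contains the ancestors of all its vertices, so
its intersection with $A\cup\{v\}$ is connected in the new tree. We obtain a
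cycle tree of $G'$, and likewise one of $G''$.
\end{proof}

\section{Examples}\label{sec:examples}

In the following queues, every transition has its own rate, so arrivals and
services may depend arbitrarily on the state.

\subsection{Queue with phase-type service}

Consider a single-server queue with capacity $N\ge3$ and $p\ge2$ service
phases. The states are the pairs $(m,s)$ with $1\le m\le N$ jobs and current
phase $1\le s\le p$, together with the empty state, written $(0,1)$. An arrival
leads from $(m,s)$ to $(m+1,s)$ if $m<N$. For $m\ge1$, the phase advances from
$s$ to $s+1$ if $s<p$, and a service completion leads to $(m-1,1)$. With
\emph{Erlang} service, completion is possible only in phase $p$. With
\emph{Coxian} service, it is possible in every phase.

\begin{proposition}
This queue has width $1$ with Erlang service, and width $p$ with Coxian
service.
\end{proposition}

\begin{proof}
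Every transition leaving the set of states with $N$ jobs goes to $(N-1,1)$, so
this set is the side $B$ of a split. Split it off, and continue in the same way
with the states having $N-1,\dots,2$ jobs. This leaves graphs $H_1,\dots,H_N$,
where $H_m$ consists of the $p$ states with $m$ jobs, labeled by their phases,
and one further state $w$. Its edges are:
\begin{itemize}
\item $s\to s+1$ for $s<p$, and $s\to w$ for each phase $s$ that allows
completion;
\item $w\to s$ for every $s$ if $m>1$, and only $w\to1$ if $m=1$;
\item $s\to1$ for every $s>1$, if $m<N$.
\end{itemize}
With Erlang service, the states of a cycle of $H_m$ form a set $\{1,\dots,s\}$
or $\{s,\dots,p,w\}$. The path $1,\dots,p,w$ is thus a cycle tree, and each
$H_m$ has width one.

With Coxian service and $1<m<N$, deleting $w$ leaves a cycle through all
phases. Deleting a phase leaves $w$ joined in both directions to all other
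phases. So $H_m$ is a piece with $p+1$ states, and no piece is larger.
\end{proof}

The hierarchy of~\cite{CG} therefore solves the Erlang queue for every $p$,
and already fails for the Coxian queue with two phases. For the Coxian queue,
steps of order $p$ suffice whatever the capacity. Some of its stationary ratios
have no formula of smaller flow degree.

\subsection{Queue with batch arrivals and batch services}

Consider a queue with states $0,\dots,N$, where $N\ge2$, in which single
arrivals and single departures are possible. If we add batch arrivals of any
sizes, each cycle must descend from its largest state to its smallest in unit
steps. The path $0,\dots,N$ is then a cycle tree, and the hierarchy solves the
chain. By reversal, the same holds if we add batch services instead.

Now allow batches of size two in both directions. Deleting any one state leaves
the graph strongly connected, so $\kappa(i,j)=N$ for all $i\ne j$. Each kind of
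batch alone gives width one, while both together give the largest width
possible on $N+1$ states.

This model also shows that Theorem~\ref{thm:reach} needs a finite state space.
On $\{0,1,2,\dots\}$, allow the jumps $+1$, $-1$, and $-2$. The infinite path
is a cycle tree. However, any two states $i<j$ have a joint ancestor, namely
$i+1$ if $j\ge i+2$, and $j+1$ otherwise. By the main theorem of~\cite{CG},
there is no first-level cut, so the hierarchy never starts.

\appendix

\section{Broad and narrow cuts are equivalent}\label{app:narrow}

In this appendix, $G$ may be finite or countably infinite. Tight sets and the
levels of the cut hierarchy are defined as before. Two disjoint nonempty sets
are \emph{joint-ancestor free} if no state has a path to each of them that
avoids the other. Comte and Grosof show that, for such sets $I$ and $J$, there
is a cut $(A,B)$ whose edges from $A$ to $B$ have tails in $I$, and whose edges
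from $B$ to $A$ have tails in $J$~\cite[Section~3.4]{CG}.

They speak of a \emph{narrow cut} when two entire classes are joint-ancestor
free, and their algorithm searches only for these. They conjecture that two
level-one classes with joint-ancestor free subsets are themselves
joint-ancestor free~\cite[Section~4.3]{CG}. We prove this at every level, so
that Theorem~\ref{thm:reach} also describes the reach of their algorithm when
it is iterated. We do not address their auxiliary conjecture that the subsets
can be enlarged one state at a time.

\begin{theorem}\label{thm:narrow}
In a finite or countable formal Markov chain, let $K_1$ and $K_2$ be distinct
classes at the same finite level. There is a broad cut between them if and only
if they are joint-ancestor free. In particular, if some nonempty sets
$I\subseteq K_1$ and $J\subseteq K_2$ are joint-ancestor free, then so are
$K_1$ and $K_2$.
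\end{theorem}

The proof uses the following lemma.

\begin{lemma}\label{lem:union}
Let $K_1$ and $K_2$ be disjoint tight sets. Suppose that $(A,B)$ is a cut whose
edges from $A$ to $B$ have tails in $K_1$, and whose edges from $B$ to $A$ have
tails in $K_2$. Then $K=K_1\cup K_2$ is tight.
\end{lemma}

\begin{proof}
Write $\rho_1=\rho_{K_1}$ and $\rho_2=\rho_{K_2}$, and let $h$ be the indicator
function of $A$. Along an edge with tail $a$, the map $\rho_1$ can change, or
$h$ can decrease, only if $a\in K_1$. Likewise, $\rho_2$ can change, or $h$ can
increase, only if $a\in K_2$. The triple $(\rho_1,\rho_2,h)$ is thus constant
on each weak component of the edges with tails outside $K$, and each such
component meets $K$.

Suppose that one component contains two distinct states $u,w\in K$. They cannot
both lie in $K_1$, which $\rho_1$ fixes, nor both in $K_2$. So we may assume
that $u\in K_1$ and $w\in K_2$. Then $\rho_2(u)=w$, $\rho_1(w)=u$, and
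$h(u)=h(w)$.

Let $\Gamma$ be the simple graph on $K$ with edges
$e(a)=\{\rho_1(a),\rho_2(a)\}$ for $a\in V$. It is connected, because $G$ is
connected and each transition changes at most one of $\rho_1$ and $\rho_2$.
Define $\sigma:K\to K$ as $\rho_2$ on $K_1$ and $\rho_1$ on $K_2$. Every edge
of $\Gamma$ has the form $e(z)=\{z,\sigma(z)\}$ with $z\in K$, and $\sigma$
exchanges $u$ and $w$. By connectivity, every orbit of $\sigma$ reaches
$\{u,w\}$. Hence $\Gamma$ is a tree, and $u,w$ are the only two distinct states
of $K$ that give the same edge. Since $h(u)=h(w)$, the value $h(a)$ depends
only on $e(a)$, for all $a\in V$.

Working outwards from a root of the tree $\Gamma$, we can therefore find
$f:K\to\mathbb Z$ such that
\[
h(a)=f(\rho_1(a))+f(\rho_2(a)),\qquad a\in V .
\]
Along an edge with tail outside $K_1$, the function $f\circ\rho_1$ does not
change. Along an edge with tail in $K_1$, it changes by the same amount as $h$,
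so it does not increase. It decreases strictly along an edge from $A$ to $B$.
Such an edge exists and lies on a directed cycle, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
An increasing union of tight sets is tight. Indeed, if two of its states were
connected through edges with tails outside the union, then a member containing
both states would not be tight.

We show by induction on the level that every class is tight. Singletons are
tight. A class at level $\ell+1$ is a finite or countable union of level-$\ell$
classes. These can be listed so that each one after the first has a broad cut
with an earlier one. By Lemma~\ref{lem:union}, every initial segment of this
list has a tight union, and hence the whole class is tight.

If there is a broad cut between $K_1$ and $K_2$, then $K_1\cup K_2$ is tight by
Lemma~\ref{lem:union}. A joint ancestor would have paths first entering
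$K_1\cup K_2$ at two different states, so there is none. The converse and the
final assertion follow from the result of~\cite{CG} recalled above.
\end{proof}

\end{document}
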